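# A THIRD HEAD FACTOR CAN TRAP JOINTLY TRAINED SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When softmax attention is trained jointly with a factorized linear head, the head is known to converge to the maximum-margin classifier for the limiting attention. We ask the converse: is the limiting attention optimal for the head, even to first order? The answer depends on the number $L$ of head factors, although $L$ changes neither the function class nor the margin problem. We identify *traps*: square query and key matrices with uniform attention, at which the margin is not stationary in the attention matrix. For $L\ge3$, which includes the value–output–classifier head, the traps near any given trap attract an open set of initializations under gradient flow and gradient descent. For $L\le2$, gradient flow avoids all traps almost surely. On an explicit task with $s$ tokens per sequence, the separation is global. With one or two head factors, almost every run that reaches low loss selects the informative token. With three, an open set of runs drives the loss to zero and converges to mean pooling, whose margin is $s$ times smaller.

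## 1 INTRODUCTION

On fixed separable features, the depth of a linear classifier does not affect its limiting direction. A single vector and a product of matrices both converge to the hard-margin SVM (Soudry et al., 2018; Ji & Telgarsky, 2019). Analyses of attention often merge the value, output and classifier weights into one vector (Tarzanagh et al., 2023; Vasudeva et al., 2025).

Anonymous (2026) keeps these three factors separate and trains them together with the query and key. That paper proves that the head converges to the SVM on the limiting features. Under cone conditions on the data and initialization, it also proves that attention selects tokens. Outside those conditions, it does not say whether the limiting attention matrix is a good choice for the limiting head.

We study this question for the classifier

$$f_i=v^\top X_i^\top\operatorname{softmax}(X_iMq_i),\qquad M=\frac{KQ^\top}{\sqrt d},\qquad v=W_1W_2\cdots W_L .$$

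The five-factor model of Anonymous (2026) is the case $L=3$. There is a good reason to expect a positive answer. Since $Q$ and $K$ are square and the loss is smooth, every local minimum in $(Q,K)$ is stationary in $M$ (Laurent & von Brecht, 2018). Moreover, gradient methods almost surely avoid strict saddles (Lee et al., 2019). We show that this expectation fails once the head has three factors.

### 1.1 Main Results

We work with exponential or logistic loss and arbitrary head widths. Part I treats any data set that has a trap. Part II determines the possible outcomes of training on one such data set.

**Our Contribution.** Traps attract a set of positive measure under gradient flow if and only if $L\ge3$ (Theorems 4.1–4.2). Attraction also holds for gradient descent with any fixed step size. The threshold arises because attention leaves a trap at a speed proportional to the loss, and the loss is integrable in time exactly when $L\ge3$.

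The failure also needs separate query and key matrices. If the conserved matrix $Q^\top Q-K^\top K$ is definite, or if $M$ is trained directly, every finite limit is stationary at every depth (Proposition 4.3).

On a task with one informative token per sequence, the limiting margin can take only two values, whose ratio is the sequence length. For $L\le2$ the larger value is reached almost surely, and for $L\ge3$ it is not (Theorem 5.2).

## 2 RELATED WORK

**Maximum-margin dynamics.** Limit directions of homogeneous networks are KKT points in parameter space (Lyu & Li, 2020), and such points need not be local optima (Vardi et al., 2022). In linear convolutional networks, depth changes the implicit regularizer (Gunasekar et al., 2018). Here the margin problem is the same at all depths, and depth changes which points attract. The loss rate $t^{-1}(\log t)^{2/L-2}$ for degree $L$ is due to Lyu & Li (2020). The related finite-time blow-up of homogeneous flows of degree above two is used near initialization by Jacot et al. (2021). Do et al. (2026) prove that definable gradient trajectories do not oscillate. This gives limits for bounded definable observables but does not identify them, and our proofs do not use it.

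**Attention margins and token selection.** Tarzanagh et al. (2023) and Sheen et al. (2024) analyze token selection with a fixed head, and Vasudeva et al. (2025) train a one-factor head jointly on structured data. Varre et al. (2026) show that gradient flow polarizes the softmax in a value–softmax model. Vashisht & Ramaswamy (2026) relate factorization to relative learning speeds and attention sharpness. The closest work is Anonymous (2026), whose model and margin inequality we adopt.

**Spurious points of factorizations.** Laurent & von Brecht (2018) observe that a full-width product can have spurious local optima when the objective is nonsmooth. Our traps are optima of this kind for the hard margin. The new question is whether the smooth loss approaches the hard margin fast enough for them to capture trajectories. Saddle avoidance with vanishing steps is studied by Panageas et al. (2019). Our proofs borrow the splitting into motion along and across an active manifold (Davis et al., 2021), slow–fast reduction and invariant cones (Fenichel, 1979), and gradient lower bounds from imbalance (Min et al., 2021).

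## 3 PRELIMINARIES

### 3.1 Data and model

Multiplying the tokens and query of a sample by its label leaves the logits unchanged. We therefore write $x_{i1},\dots,x_{is},t_i\in\mathbb R^d$ for the *signed* tokens and query of sample $i\in[n]$. Set

$$p_{ij}\propto e^{x_{ij}^\top Mt_i},\qquad h_i(M)=\sum_jp_{ij}x_{ij},\qquad m_i=v^\top h_i(M),\qquad q=\min_im_i .$$

The parameters are $\Theta=(A,H)$, where $A=(Q,K)$ consists of two $d\times d$ matrices and $H=(W_1,\dots,W_L)$. The last factor is a column, and we write $V=W_1$. With Euclidean and Frobenius norms throughout, let

$$r=\|H\|^2/L,\qquad \rho=\|v\|\le r^{L/2},\qquad u=v/\rho .$$

### 3.2 Losses and optimization dynamics

The loss is $\mathcal L=\frac1n\sum_i\ell(m_i)$, with $\ell(m)=e^{-m}$ or $\log(1+e^{-m})$. A trajectory *reaches low loss* if $n\mathcal L<\ell(0)$ at some time. Define

$$\sigma=\frac1n\sum_i\Big|\frac{d\ell}{dm}(m_i)\Big|,\qquad \pi_i=\frac1{n\sigma}\Big|\frac{d\ell}{dm}(m_i)\Big|,\qquad b=\sum_i\pi_ih_i(M).$$

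A prime denotes differentiation in the *loss clock* $\tau=\int\sigma\,dt$. Gradient flow becomes

$$\Theta'=\sum_i\pi_i\nabla m_i,\qquad r'=2\sum_i\pi_im_i. \tag{1}$$

A gradient-descent step of size $\eta$ is an Euler step of length $\eta\sigma$ for this vector field. The flow conserves (Du et al., 2018)

$$\Delta=Q^\top Q-K^\top K,\qquad B_l=W_l^\top W_l-W_{l+1}W_{l+1}^\top .$$

### 3.3 The joint margin problem

The normalized margin $q/\rho$ equals

$$\Gamma(u,M)=\min_iu^\top h_i(M),\qquad \|u\|=1 .$$

We call $(u,M)$ *stationary* if some convex combination of the gradients of the active terms vanishes, with gradients in $u$ taken on the sphere. Equivalently, no direction increases $\Gamma$ to first order. Neither $\Gamma$ nor this notion depends on $L$.

## 4 PART I: A DEPTH THRESHOLD FOR NONSTATIONARY LIMITS

In this section, we define traps and determine when they attract.

### 4.1 Traps

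At $M=0$, the features are the token means $\bar x_i=h_i(0)$. Suppose they are separable, with unit SVM direction $u_0$ and margin $\gamma_0>0$. Put

$$S=\{i:u_0^\top\bar x_i=\gamma_0\},\qquad Y=\operatorname{span}\{\bar x_i-\gamma_0u_0:i\in S\}\subseteq u_0^\perp ,$$

$$G_i=\nabla_M(u_0^\top h_i)(0),\qquad F_i(\xi,X)=\bar x_i^\top\xi+\langle G_i,X\rangle .$$

The derivative of $\Gamma$ at $(u_0,0)$ in the direction $(\xi,X)$ is $\min_{i\in S}F_i(\xi,X)$. Let

$$Z=\{(Q,K):KQ^\top=0,\ \operatorname{rank}Q+\operatorname{rank}K=d\},$$

and let $T_A$ be the image of the derivative $DM(A)$. Thus $T_A$ consists of the changes in $M$ that the factors can make to first order.

A point $A_*\in Z$ is a **trap** if the following conditions hold.

**(T1) Accessible directions lose margin.** $\min_{i\in S}F_i<0$ at every nonzero point of $Y\times T_{A_*}$.

**(T2) Some direction gains margin.** $\min_{i\in S}F_i>0$ at some point of $Y\times\mathbb R^{d\times d}$.

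Condition (T2) says that $(u_0,0)$ is not stationary. Both conditions can be checked by linear programming. The traps form an open subset of $Z$, because $T_A$ varies continuously there (Lemma A.2).

### 4.2 Attraction and avoidance

Write $P^\perp=I-u_0u_0^\top$.

**Theorem 4.1 (Three or more factors).** *Let $L\ge3$, let $A_*$ be a trap, and fix $\delta_0,\bar\eta>0$. There are $\delta,r_*>0$ with the following property. From every point of the nonempty open set*

$$\|A-A_*\|<\delta,\quad \|P^\perp V\|<\delta,\quad \max_l\|B_l\|<1,\quad u_0^\top v>0,\quad r>r_*, \tag{2}$$

*gradient flow and gradient descent with any fixed step $\eta\le\bar\eta$ satisfy*

$$\mathcal L\to0,\qquad u\to u_0,\qquad M\to0,$$

*and $A$ converges to a trap within $\delta_0$ of $A_*$. In particular, the limit of $(u,M)$ is not stationary.*

**Theorem 4.2 (One or two factors).** *Let $L\le2$. For every data set, the initializations from which gradient flow reaches low loss and $A$ converges to a trap form a Lebesgue null set.*

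At any depth, the imbalance of the attention factors gives a way to exclude the failure.

**Proposition 4.3 (Definite imbalance).** *Suppose gradient flow reaches low loss and $(u,M)$ converges. If $\Delta$ is positive or negative definite, then the limit is stationary. The same holds if $M$ is trained directly.*

This covers $K_0=0$ with $Q_0$ invertible, the choice made in the experiments of Anonymous (2026). It rarely covers i.i.d. Gaussian $Q_0,K_0$. The diagonal entries of $\Delta$ are then independent and symmetric, so $\Delta$ is definite with probability at most $2^{1-d}$.

### 4.3 Why the threshold is three

Condition (T1) holds $A$ within about $1/\rho$ of $Z$. At that distance the margins differ from their uniform-attention values by $O(1)$, so the loss still differs from a hard minimum. This difference moves $A$ along $Z$ with velocity $O(1)$ in the loss clock.

By (1), $r'\asymp r^{L/2}$. The total time available for this motion is therefore

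$$\tau_\infty=\int^\infty\sigma\,dt\asymp\int^\infty r^{-L/2}\,dr .$$

For $L\ge3$ the integral is finite, and attention freezes. For $L\le2$ it is infinite, so a convergent trajectory must approach an equilibrium of the motion along $Z$. Condition (T2) and the squareness of the factors make every such equilibrium unstable (Lemma C.2). Appendices A–C contain the proofs.

## 5 PART II: SELECTION OR MEAN POOLING

In this section, we give a data set on which the threshold governs the outcome of training.

### 5.1 A task with one informative token

Fix $d,s\ge2$. Take the $d$ sequences $(e_j,0,\dots,0)$ of length $s$, and the $d+1$ queries

$$t_0=\mathbf 1,\qquad t_k=e_k\quad(1\le k\le d).$$

The data set pairs every sequence with every query. Sample $(j,k)$ has margin

$$m_{jk}=v_j\,\phi(z_{jk}),\qquad z_{jk}=e_j^\top Mt_k,\qquad \phi(z)=\frac{e^z}{e^z+s-1}. \tag{3}$$

Mean pooling gives $u_0=\mathbf 1/\sqrt d$ and $\gamma_0=1/(s\sqrt d)$. With this head, every normalized margin increases strictly to $1/\sqrt d$ along the ray $M=c\,\mathbf 1\mathbf 1^\top$, $c\ge0$.

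**Lemma 5.1 (Centered factors are traps).** *For (3), every $A\in Z$ with $K^\top\mathbf 1=Q^\top\mathbf 1=0$ is a trap.*

*Proof.* All samples lie in $S$, $Y=\mathbf 1^\perp$, and $F_{jk}=\xi_j/s+c_0\,e_j^\top Xt_k$ with $c_0>0$. The point $(0,\mathbf 1\mathbf 1^\top)$ gives (T2). Every $X\in T_A$ has $\mathbf 1^\top X\mathbf 1=0$, so $\sum_{j,k}F_{jk}=0$ on $Y\times T_A$. If no $F_{jk}$ is negative, they therefore all vanish. The identity

$$\sum_{k\ge1}F_{jk}-F_{j0}=(d-1)\xi_j/s \tag{4}$$

then gives $\xi=0$, and hence $X=0$. □

Every nonsingular indefinite $\Delta$ is the imbalance of such a trap. To construct it, take square roots of the positive and negative parts of $\Delta$ and rotate their ranges into $\mathbf 1^\perp$. Among nonsingular imbalances, the hypothesis of Proposition 4.3 is therefore exact.

### 5.2 The outcome of training

**Theorem 5.2 (Global separation of depths).** *Consider gradient flow on (3), with either loss.*

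1. *For every $L$, each trajectory that reaches low loss satisfies one of two alternatives. Either $\phi(z_{jk})\to1$ for all samples and $q/\rho\to1/\sqrt d$, or $q/\rho\to1/(s\sqrt d)$.*
2. *If $L\le2$, the second alternative occurs only on a null set of initializations.*
3. *If $L\ge3$, the second alternative occurs, with $M\to0$, on an open set of initializations whose closure contains $\Theta=0$.*

**Proof mechanism.** At large margins, the square root of each sample loss is convex in $(v_j,z_{jk})$. Together with the symmetry of the data, this makes distances between rows of the parameters decrease. It follows that $u\to u_0$ and that the smallest logit tends to $0$ or $+\infty$. For $L\le2$, the loss clock is infinite, and the contraction forces the loss weights to become symmetric. A trajectory that does not select must then converge to a centered trap, and Theorem 4.2 applies. Appendix D gives the proof.

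**Corollary 5.3 (Persistence).** *The traps of Lemma 5.1 persist under small perturbations of the $d$ sequences and $d+1$ queries, provided all pairings are kept. In particular, the selection theorem of Anonymous (2026, Theorem 5.1) becomes false if only its requirement $K_0,Q_0\ge0$ is removed.*

*Proof.* The $d$ means remain linearly independent support vectors. Hence $S$ is unchanged, $Y$ and the $F_i$ vary continuously, and the strict inequalities (T1)–(T2) persist.

Now add a small positive multiple of $\mathbf 1$ to each nonzero token and each query. The queries, token deficits and nonzero tokens are then entrywise positive, and (2) contains entrywise positive heads of low loss. This gives conditions (G1) and (G2) of that paper. Its certificate (G3) has no negative coefficients, since each sequence contains only two distinct tokens. We may also take all rows of $Q_0$ nonzero. Theorem 4.1 nevertheless gives uniform attention in the limit. □

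## 6 CONCLUSION

A jointly trained head becomes optimal for its attention, but with three head factors the attention need not become even stationary for its head. Merging two head factors, or merging the query and key, removes the traps as attractors.

Traps need more than $d$ samples tied at uniform attention. Such ties arise when a sequence appears with several queries, but not when all samples are drawn independently from a density. We have not estimated the probability of the basins beyond showing that it is positive. It also remains open whether, for $L\le2$, nonstationary limits other than traps are avoided almost surely on every data set.

## A FOUNDATIONAL IDENTITIES AND LOCAL GEOMETRY

In this section, we record the margin inequality at general depth and derive the restoring force near a trap. Constants $C,c>0$ may change between lines.

When $q\ge0$, both losses satisfy

$$\sigma\le e^{-q},\qquad \pi_i\le2e^{-(m_i-q)},\qquad \sum_i\pi_i(m_i-q)\le n. \tag{5}$$

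Uniformly over heads with bounded $B_l$,

$$\rho/r^{L/2}\to1\quad\text{as }r\to\infty. \tag{6}$$

Indeed, any limit of $H/\sqrt r$ has all $B_l=0$. Since its last factor is a column, its factors have rank one, unit norm and matching singular vectors.

For $L=2$, write $v=Va$ and $\hat a=a/\|a\|$. Conservation of $V^\top V-aa^\top$ gives the sharper relations

$$\|V(I-\hat a\hat a^\top)\|=O(1),\qquad \rho=\|a\|^2+O(1)=r+O(1). \tag{7}$$

### A.1 Margin growth

Let $\alpha=\ell^{-1}(n\mathcal L)$ and $\Psi=\alpha/r^{L/2}$. We use Lemma A.1 of Anonymous (2026), which concerns only the loss. It states that, at low loss, $0\le q-\alpha\le\log2n$ and $\nabla\alpha=\kappa\sum_i\pi_i\nabla m_i$ with $\kappa\ge1$. The next lemma is that paper's margin argument with $3$ replaced by $L$.

**Lemma A.1.** *Once gradient flow reaches low loss,*

$$r^{L/2}\,\Psi'\ge\|A'\|^2+\|H'_\perp\|^2, \tag{8}$$

*where $H'_\perp$ is the part of $H'$ orthogonal to $H$. Moreover, $\mathcal L\to0$, $r\to\infty$, $\|A\|^2=o(r)$, and $\Psi$ and $q/\rho$ have a common limit $\gamma_\infty\in(0,\infty)$. Along some sequence of times tending to infinity,*

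$$\|A'\|/\rho\to0,\qquad (I-uu^\top)b\to0. \tag{9}$$

*Proof.* Put $\bar m=\sum_i\pi_im_i\ge\alpha$. Euler's identity gives $\langle H,H'\rangle=L\bar m$, so

$$\alpha'\ge\|A'\|^2+\|H'_\perp\|^2+L\bar m^2/r .$$

Since $r^{L/2}\Psi'=\alpha'-L\alpha\bar m/r$, this proves (8). The features are bounded, so $\Psi$ increases to a finite positive limit. If the loss had a positive limit, then $\alpha$ and $r$ would be bounded, while $dr/dt=2\sigma\bar m\ge c$. Hence $\mathcal L\to0$ and $r\to\infty$, and (6) gives $q/\rho\to\gamma_\infty$.

Let $y=W_2\cdots W_L$, with $y=1$ if $L=1$. Then $V'=by^\top$ and $Vy=v$. Multiplying the $V$-block of $H'_\perp$ by $I-uu^\top$ on the left and $y$ on the right gives

$$\|(I-uu^\top)b\|\le\|H'_\perp\|/\|y\|\le\sqrt{Lr}\,\|H'_\perp\|/\rho .$$

As $r'\asymp\rho$, integration of (8) yields

$$\int^\infty\Big(\frac{\|A'\|^2}{\rho^2}+\frac{\|(I-uu^\top)b\|^2}{r}\Big)dr<\infty .$$

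This implies (9). It also shows that $dA/dr$ is square integrable, so $\|A\|^2=o(r)$ by Cauchy–Schwarz. □

*Proof of Proposition 4.3.* Let $G=\sum_i\pi_i\nabla_M(u^\top h_i)$. Then

$$K'=\rho\,GQ/\sqrt d,\qquad Q'=\rho\,G^\top K/\sqrt d. \tag{10}$$

If $\Delta$ is definite, one of the square matrices $Q,K$ has its singular values bounded below. Thus $\|G\|\le C\|A'\|/\rho$. This bound is immediate when $A=M$, and Lemma A.1 holds unchanged in that case. Along (9), pass to a limit of $\pi$. By (5) it is supported on active samples, and it certifies stationarity. □

### A.2 The restoring force

**Lemma A.2 (Geometry of $Z$).** *Near $A_*\in Z$, the set $\{M=0\}$ coincides with $Z$ and is a smooth manifold, with tangent space $\ker DM(A_*)$ at $A_*$. In suitable orthonormal bases, $T_{A_*}=\{X:X_{21}=0\}$, for a block decomposition with square diagonal blocks.*

*Proof.* The row spaces of $K_*$ and $Q_*$ are orthogonal complements. Orthogonal changes of bases give $K_*=\operatorname{diag}(D_1,0)$ and $Q_*=\operatorname{diag}(0,D_2)$, with $D_1,D_2$ invertible. This proves the formula for $T_{A_*}$ and shows that $(M_{11},M_{12},M_{22})$ is a submersion at $A_*$.

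Suppose these three blocks vanish at a nearby point, and denote the row blocks of the factors by $K_1,K_2,Q_1,Q_2$. Then the row spaces of $K_1$ and $Q_2$ are orthogonal complements. The rows of $K_2$ lie in the first, and those of $Q_1$ lie in the second. Hence $M_{21}=0$ and the ranks sum to $d$. □

Let $\Pi$ be the nearest-point projection onto $Z$, and put

$$\nu=A-\Pi(A),\qquad \xi=P_Yv,\qquad D=\|\xi\|+\rho\|M\| .$$

As $A\to A_*$, Lemma A.2 gives

$$M=DM(A_*)\nu+o(\|\nu\|),\qquad \|M\|\asymp\|\nu\|. \tag{11}$$

In the next lemma, $o(D)$ refers to the limit $(A,u)\to(A_*,u_0)$, uniformly in $\rho$.

**Lemma A.3 (Restoring force).** *Let $A_*$ be a trap. For $(A,u)$ near $(A_*,u_0)$,*

$$\sum_{i\in S}\pi_iF_i(\xi,\rho M)\le C-cD, \tag{12}$$

$$\begin{aligned}\langle\nu,A'\rangle&=\sum_{i\in S}\pi_i\langle G_i,\rho M\rangle+o(D)+O(1),\\ b^\top P^\perp v&=\sum_{i\in S}\pi_i\bar x_i^\top\xi+o(D)+O(1).\end{aligned} \tag{13}$$

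*Proof.* For $i\notin S$ we have $m_i-q\ge c\rho$, so $\rho\pi_i\le C$ by (5). The largest weight belongs to $S$, so $\sum_{i\in S}\pi_i\ge1/n$. For $i\in S$ we have $\bar x_i=\gamma_0u_0+P_Y\bar x_i$, and Taylor expansion gives

$$m_i=\gamma_0u_0^\top v+F_i(\xi,\rho M)+o(D). \tag{14}$$

By (11), $\rho M$ is within $o(D)$ of $T_{A_*}$. Condition (T1) and compactness of the unit sphere then give $q-\gamma_0u_0^\top v\le-cD$. Hence $F_i\le m_i-q-cD+o(D)$ for $i\in S$. Summing with weights $\pi_i$ and using (5) proves (12).

For (13), the samples outside $S$ contribute $O(1)$. For $i\in S$, equation (11) gives $\langle\nu,\nabla_Am_i\rangle=\langle G_i,\rho M\rangle+o(D)$. Also $h_i(M)^\top P^\perp v=\bar x_i^\top\xi+O(\rho\|M\|\|P^\perp u\|)$. □

## B ATTRACTION FOR THREE OR MORE FACTORS

In this section, we bound the total motion along $Z$ by the length of the loss clock.

*Proof of Theorem 4.1.* Large balanced rank-one heads with $v$ along $u_0$ satisfy the head conditions in (2), so the set is nonempty. Decrease $\delta_0$ so that Lemma A.3 applies, with small error terms, on

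$$\Omega=\{\|A-A_*\|\le2\delta_0,\ \|u-u_0\|\le2\delta_0,\ \max_l\|B_l\|\le2,\ r\ge r_*\}.$$

We may assume that $q\ge\gamma_0\rho/2$ on $\Omega$ and that all points of $Z$ within $2\delta_0$ of $A_*$ are traps. For large $r_*$, (6) gives $\rho\ge r^{L/2}/2$ on $\Omega$.

Let $\mathcal V=\frac12\|\nu\|^2+\frac12\|P^\perp V\|^2$. Its derivative is $\langle\nu,A'\rangle+b^\top P^\perp v$. On $\Omega$,

$$\mathcal V'\le C-cD,\qquad \|\Pi(A)'\|\le CD,\qquad r'\ge\gamma_0\rho. \tag{15}$$

The first bound is Lemma A.3, and the third follows from (1). For the second, note that $u^\top h_i$ is constant on $Z$ for fixed $u$. The smooth field $D\Pi\,\nabla_A(u^\top h_i)$ therefore vanishes on $Z$ and is $O(\|\nu\|)$.

*Gradient flow.* By the third bound, the loss-clock time spent in $\Omega$ is $O(r_*^{1-L/2})$. Until the first exit,

$$\mathcal V+c\int D\,d\tau\le\delta^2+O(r_*^{1-L/2}). \tag{16}$$

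This bounds both $\nu$ and the total motion of $\Pi(A)$. Also

$$\|P^\perp u\|\le\|P^\perp V\|\,\|W_2\cdots W_L\|/\rho=O(r^{-1/2}).$$

For small $\delta$ and large $r_*$, the trajectory thus keeps $\|A-A_*\|<\delta_0$ and $\|u-u_0\|<\delta_0$. It never leaves $\Omega$.

If $r$ were bounded, then $\sigma$ and $dr/dt$ would be bounded below, which is impossible. Hence $r\to\infty$, $u\to u_0$ and $\mathcal L\to0$. By (15)–(16), $\Pi(A)$ converges. As a function of $r$, the matrix $M$ is Lipschitz, and $\int\|M\|\,dr\le C\int D\,d\tau<\infty$. Thus $M\to0$, and $A$ converges to a trap.

*Gradient descent.* Put $\mu_k=\eta\sigma_k$. On $\Omega$ we have $\|\Theta'\|\le C\rho$ and $\mu_k\le\bar\eta e^{-\gamma_0\rho_k/2}$. Increase $r_*$ so that $\mu_k\rho_k^2\le1$. Each step then changes $\Theta$ and $u$ by $O(1/\rho_k)$. The second-order remainders in the increments of $\mathcal V$, $\Pi(A)$ and $B_l$ are at most $C\mu_k^2\rho_k^2\le C\mu_k$. Furthermore,

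$$\gamma_0\mu_k\rho_k\le r_{k+1}-r_k\le C\mu_k\rho_k ,$$

so $\sum_k\mu_k=O(r_*^{1-L/2})$ over any initial segment in $\Omega$. Summing (15) gives (16) with $\sum_k\mu_kD_k$ in place of the integral, and $\|B_l\|<2$ persists. By induction, all iterates remain in $\Omega$. The limits follow as for the flow, with $M$ interpolated linearly in $r$. □

## C AVOIDANCE FOR ONE OR TWO FACTORS

In this section, we prove Theorem 4.2. We rescale the motion across $Z$, show that every limit is an unstable equilibrium, and exclude such limits by a cone argument.

Let $L\le2$, and consider a trajectory that reaches low loss with $A\to A_*$, a trap. Since $r'\le Cr^{L/2}$, we have $\tau\to\infty$. Along (9), $\|b\|\to\gamma_\infty$, while $\|b\|\ge u_0^\top b\ge\gamma_0-o(1)$. Hence $\gamma_\infty\ge\gamma_0$, and uniqueness of the SVM direction gives $u\to u_0$.

### C.1 Rescaled equations

Define $\varepsilon$ and $\chi\perp(\mathbb Ru_0+Y)$ by

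$$\varepsilon=1/(u_0^\top v),\qquad \tilde v:=\varepsilon v=u_0+\chi+\varepsilon\xi .$$

The head satisfies $v'=\varepsilon^{1-L}Rb$, where $R=I$ for $L=1$ and $R=\varepsilon(\|a\|^2I+VV^\top)$ for $L=2$. We have $\varepsilon,\chi\to0$, and (7) gives $R\to R_*=I+(L-1)u_0u_0^\top$. Put $\beta=u_0^\top Rb$, which tends to $L\gamma_0$, and let $P$ project onto $(\mathbb Ru_0+Y)^\perp$. Then

$$\varepsilon'=-\beta\varepsilon^{3-L},\qquad \xi'=\varepsilon^{1-L}P_YRb,\qquad \chi'=\varepsilon^{2-L}(PRb-\beta\chi), \tag{17}$$

and for $L=2$,

$$R'=2(\tilde v^\top b)I+b\tilde v^\top+\tilde vb^\top-\beta R. \tag{18}$$

Choose a chart $\theta\mapsto A_\theta$ of $Z$ centered at $A_*$, whose metric $g_\theta$ has $g_0=I$. With a smooth orthonormal normal frame $U_\theta$, write

$$A=A_\theta+\varepsilon U_\theta w .$$

Then $M/\varepsilon$ is smooth up to $\varepsilon=0$, where it equals $X(\theta,w)=DM(A_\theta)U_\theta w$. The map $w\mapsto X(\theta,w)$ is an isomorphism onto $T_{A_\theta}$, and $D\asymp\|\xi\|+\|w\|$.

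Each $m_i$ is $(u_0+\chi)^\top\bar x_i/\varepsilon$ plus a smooth function of $(\theta,\xi,w,\chi,\varepsilon)$. The numerator equals $\gamma_0$ on $S$ and is strictly larger off $S$. The weights outside $S$ and the logistic corrections $e^{-m_i}$ therefore vanish to all orders at $\varepsilon=0$. Hence $\pi$ and $b$ are smooth up to $\varepsilon=0$.

In the coordinates $(\theta,\varepsilon w)$, the inverse Euclidean metric is $\operatorname{diag}(g_\theta^{-1},I)$ plus $\varepsilon$ times a smooth matrix. The differential of $m_i$ is $(\partial_\theta m_i,\varepsilon^{-1}\partial_wm_i)$. It follows that $\theta'$ and $\varepsilon^2w'$ are smooth too. Define

$$\mathcal E(\theta,\xi,w)=-\log\sum_{i\in S}e^{-F_i(\xi,X(\theta,w))}.$$

On the slice $\varepsilon=0$, $\chi=0$, $R=R_*$, the smooth right-hand sides reduce to

$$\begin{gathered}\theta'=g_\theta^{-1}\nabla_\theta\mathcal E+\mathsf C\,\nabla_w\mathcal E,\qquad \varepsilon^{L-1}\xi'=\nabla_\xi\mathcal E,\qquad \varepsilon^2w'=\nabla_w\mathcal E,\\ b=\gamma_0u_0+\nabla_\xi\mathcal E,\end{gathered} \tag{19}$$

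for a smooth matrix $\mathsf C=\mathsf C(\theta,w)$.

By (T1), $\mathcal E\le-c(\|\xi\|+\|w\|)$. Its second derivative in a direction of $(\xi,w)$ is minus the variance of the corresponding $F_i$. This variance is positive: (T1), applied to the direction and its negative, shows that the $F_i$ take both signs. Thus $\mathcal E(\theta,\cdot,\cdot)$ has negative definite Hessian and a unique maximizer, which depends smoothly on $\theta$.

### C.2 Every limit is an unstable equilibrium

**Lemma C.1.** *The pair $(\xi,w)$ converges to the maximizer $(\xi_*,w_*)$ of $\mathcal E(0,\cdot,\cdot)$, and $(0,\xi_*,w_*)$ is a critical point of $\mathcal E$.*

*Proof.* Since $\|w\|=\|\nu\|/\varepsilon$ and $R\to R_*$, equations (13) and (17) give

$$\begin{aligned}\tfrac12\varepsilon^{L-1}(\|\xi\|^2)'&=\sum_{i\in S}\pi_i\bar x_i^\top\xi+o(D),\\ \tfrac12\varepsilon^2(\|w\|^2)'&=\sum_{i\in S}\pi_i\langle G_i,\rho M\rangle+o(D)+O(1).\end{aligned}$$

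As $\varepsilon$ decreases, (12) shows that $\|\xi\|^2+\varepsilon^{3-L}\|w\|^2$ decreases whenever it is large. Hence $\xi$ is bounded. The second equation and (12) now give $\varepsilon^2(\|w\|^2)'\le C-cD$, so $w$ is bounded.

The equations for $\xi$ and $w$ in (19) therefore hold along the trajectory, with $\theta=0$ and errors $o(1)$. Let $\bar w(\xi)$ maximize $\mathcal E(0,\xi,\cdot)$. Strong concavity on compact sets and $\varepsilon^2\xi'\to0$ give

$$\varepsilon^2\big(\|w-\bar w(\xi)\|^2\big)'\le-c\|w-\bar w(\xi)\|^2+o(1),$$

so $w-\bar w(\xi)\to0$. Applying the same argument to $\mathcal E(0,\xi,\bar w(\xi))$ gives

$$\varepsilon^{L-1}(\|\xi-\xi_*\|^2)'\le-c\|\xi-\xi_*\|^2+o(1),$$

so $\xi\to\xi_*$. Finally, $\theta'\to\nabla_\theta\mathcal E(0,\xi_*,w_*)$. This limit vanishes because $\theta$ converges and $\tau\to\infty$. □

**Lemma C.2.** *At this critical point, the Hessian of $\mathcal E$ has a positive direction.*

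*Proof.* The variables $(\theta,w)$ are coordinates on the bundle $\{(A,X):A\in Z,\ X\in T_A\}$, and $\mathcal E$ depends only on $(\xi,X)$. Let $X_*=X(0,w_*)$, and let $G=\sum_{i\in S}\pi_iG_i$ be the unconstrained gradient in $X$ at the critical point.

Criticality in $w$ gives $G\perp T_{A_*}$. In the bases of Lemma A.2, only the block $G_{21}$ can be nonzero. It is nonzero, since otherwise criticality in $\xi$ would give $\sum_i\pi_iF_i\equiv0$ on $Y\times\mathbb R^{d\times d}$, contrary to (T2).

Multiplying both $K$ and $X$ on the left by an invertible matrix preserves the bundle. Criticality under this action gives $GX_*^\top=0$, and hence $G_{21}(X_*)_{11}^\top=0$. The *square* block $(X_*)_{11}$ is therefore singular. Choose a unit vector $\omega_0$ with $\omega_0^\top(X_*)_{11}=0$, and vectors $\omega_1,\omega_2$ with $\omega_2^\top G_{21}\omega_1\ne0$. Put

$$N=\begin{pmatrix}0&0\\ \omega_2\omega_0^\top&0\end{pmatrix},\qquad X^\circ=\begin{pmatrix}\omega_0\omega_1^\top&0\\0&0\end{pmatrix}.$$

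Then $N^2=0$, and both $NX_*$ and $X^\circ$ lie in $T_{A_*}$. With $Q$ and $\xi$ fixed, the following surface lies in the bundle:

$$\begin{aligned}K&=(I+c_1N)K_*,\\ X&=(I+c_1N)(X_*-c_1NX_*+c_2X^\circ)=X_*+c_2X^\circ+c_1c_2NX^\circ .\end{aligned}$$

At its origin, $\partial_{c_1}^2\mathcal E=0$ and $\partial_{c_1}\partial_{c_2}\mathcal E=\omega_2^\top G_{21}\omega_1\ne0$. The Hessian is thus indefinite. □

### C.3 A cone argument with three time scales

**Lemma C.3.** *Let $\varepsilon(\tau)\downarrow0$ be prescribed, and consider*

$$y_j'=\varepsilon^{-j}f_j(y,\varepsilon),\qquad j=0,1,2,$$

*with $f$ of class $C^1$ near $(y_*,0)$. The block $y_1$ may be absent. Put $J=D_yf(y_*,0)$ and $\tilde J_{ik}=J_{ik}-J_{i2}J_{22}^{-1}J_{2k}$. Suppose that $J_{22}$ and $\tilde J_{11}$ are symmetric negative definite, and that $J\hat y=(\lambda\hat y_0,0,0)$ with $\lambda>0$ and $\hat y_0\ne0$.*

*Then there are a neighborhood $\mathcal U$ of $(y_*,0)$ and an open cone $\mathcal C\ni\hat y$ such that two solutions remaining in $\mathcal U$ forever cannot have their initial difference in $\mathcal C$.*

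*Proof.* Let $\delta$ be the difference of two solutions in a convex neighborhood. Set

$$\zeta_2=J_{22}^{-1}(J\delta)_2,\qquad \zeta_1=\delta_1+\tilde J_{11}^{-1}\tilde J_{10}\delta_0,\qquad J_0=\tilde J_{00}-\tilde J_{01}\tilde J_{11}^{-1}\tilde J_{10}.$$

With $o(\cdot)$ referring to shrinking $\mathcal U$, the mean value theorem gives

$$\begin{aligned}\varepsilon^2\zeta_2'&=J_{22}\zeta_2+o(\|\delta\|),\\ \varepsilon\zeta_1'&=\tilde J_{11}\zeta_1+O(\|\zeta_2\|)+o(\|\delta\|),\\ \delta_0'&=J_0\delta_0+O(\|\zeta_1\|+\|\zeta_2\|)+o(\|\delta\|).\end{aligned}$$

For $\delta=\hat y$, we have $\zeta_1=\zeta_2=0$ and $J_0\hat y_0=\lambda\hat y_0$.

Choose $0<\lambda_-<\lambda_+<\lambda$ so that no eigenvalue of $J_0$ has real part in $[\lambda_-,\lambda_+]$. Split $\delta_0=\delta_++\delta_-$ accordingly. In adapted inner products, $\langle J_0\delta_+,\delta_+\rangle\ge\lambda_+\|\delta_+\|^2$ and $\langle J_0\delta_-,\delta_-\rangle\le\lambda_-\|\delta_-\|^2$. Let

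$$\mathcal C=\{\|\delta_-\|<\|\delta_+\|,\ \ \|\zeta_1\|<\kappa\|\delta_+\|,\ \ \|\zeta_2\|<\kappa^2\|\delta_+\|\}.$$

Choose $\kappa$ small, and then shrink $\mathcal U$. On the closure of $\mathcal C$, the norm $\|\delta_+\|$ grows at exponential rate at least $(\lambda_-+\lambda_+)/2$. On the first boundary face, $\|\delta_-\|$ grows at a smaller rate. On the other two faces, $\|\zeta_1\|$ and $\|\zeta_2\|$ respectively decrease. A difference starting in $\mathcal C$ thus stays there and grows without bound, which is impossible in $\mathcal U$. □

*Proof of Theorem 4.2.* Divide the rescaled equations by $\beta$, so that $\varepsilon'=-\varepsilon^{3-L}$ is prescribed. Take

$$y_0=(\theta,\chi,\xi),\ y_2=w\quad(L=1),\qquad y_0=(\theta,\chi,R),\ y_1=\xi,\ y_2=w\quad(L=2).$$

By Lemma C.1 and (17)–(19), the limit $y_*$ satisfies $f(y_*,0)=0$. The division by $\beta$ therefore only multiplies $J$ by a positive constant. The two definiteness conditions of Lemma C.3 follow from concavity in $(\xi,w)$.

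Take the Schur complement of $\nabla^2\mathcal E$ that eliminates the variables in $(y_1,y_2)$. By Lemma C.2, it has a positive eigenvalue. Extend an eigenvector so that the eliminated rows vanish, and give it zero components in $\chi$ and $R$. Call the result $\hat y$.

Along $\hat y$, the term $\mathsf C\nabla_w\mathcal E$ has zero derivative. The equations for $\chi$ and $R$ also have zero derivative along $\hat y$. For $L=1$ they vanish identically at $\varepsilon=0$. For $L=2$ they depend on $(\theta,\xi,w)$ only through $b=\gamma_0u_0+\nabla_\xi\mathcal E$, and the $\xi$-row vanishes. Lemma C.3 therefore applies.

For a large integer $k$, let $\mathcal B_k$ be the set of points on the smooth hypersurface $\{u_0^\top v=k\}$ whose forward orbits remain in $\mathcal U$. At any such point, vary $A$ so that $(\theta,w)$ has velocity $(\hat\theta,\hat w)$. Vary $V$ with velocity $\hat\xi$ if $L=1$, or $\hat\xi a^\top/\|a\|^2$ if $L=2$. This fixes $\varepsilon$ and $\chi$ and gives $\xi$ the velocity $\hat\xi$. For $L=2$, the velocity of $R$ is $O(\varepsilon\rho/\|a\|^2)=O(1/k)$, because $\rho^2\le\|a\|^2\|R\|/\varepsilon$.

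The velocity of $y$ is thus $\hat y+O(1/k)\in\mathcal C$. By Lemma C.3, each point of $\mathcal B_k$ is the vertex of a small truncated open cone in the hypersurface that misses $\mathcal B_k$. The Lebesgue density theorem shows that $\mathcal B_k$ is null in the hypersurface. Since the flow is smooth, the union of the orbits through all the $\mathcal B_k$ is null in parameter space.

The maximizer of $\mathcal E(\theta,\cdot,\cdot)$ is continuous in $\theta$. By Lemma C.1, every low-loss trajectory converging to a trap close enough to $A_*$ eventually remains in $\mathcal U$, and so meets some $\mathcal B_k$. Countably many such neighborhoods cover all traps that occur as limits. □

## D PROOF OF THE GLOBAL SEPARATION

In this section, we prove Theorem 5.2. Here $K_j,Q_k,V_j$ denote rows, and the trajectory is assumed to reach low loss.

### D.1 Contraction

Let $g(v,z)=\ell(v\phi(z))$ for scalars $v>0$ and $z$. The function $\log v+\log\phi(z)$ is concave. The function $\psi(x)=\sqrt{\ell(e^x)}$ is decreasing, and for either loss its second derivative is $(1+o(1))e^{2x}\psi(x)/4$ as $x\to\infty$. Hence $\sqrt g$ is convex on the convex set $\{v\phi(z)\ge m_0\}$, for large $m_0$.

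Along a segment in this set, the second derivative of $g$ is at least twice the squared derivative of $\sqrt g$. Integration gives

$$\langle\nabla g(p)-\nabla g(\tilde p),\,p-\tilde p\rangle\ge2\big(\sqrt{g(p)}-\sqrt{g(\tilde p)}\big)^2. \tag{20}$$

All points $p_{jk}=(v_j,z_{jk})$ eventually lie in this set. Direct differentiation gives

$$\tfrac12\big(\|K_j-K_l\|^2+\|V_j-V_l\|^2\big)'=-\frac1{n\sigma}\sum_{k=0}^d\langle\nabla g(p_{jk})-\nabla g(p_{lk}),\,p_{jk}-p_{lk}\rangle .$$

The analogous identity holds for $\|Q_k-Q_l\|^2$, since the query $t_0$ contributes equally to all rows of $Q$. Put $\omega_{jk}=\sqrt{\ell(m_{jk})/(n\sigma)}$, so that $\omega_{jk}^2=\pi_{jk}+o(1)$. By (20), for $j,k,l\in[d]$,

$$\begin{aligned}\big(\|K_j-K_l\|^2+\|V_j-V_l\|^2\big)'&\le-4\sum_{i=0}^d(\omega_{ji}-\omega_{li})^2,\\ \big(\|Q_k-Q_l\|^2\big)'&\le-4\sum_{i=1}^d(\omega_{ik}-\omega_{il})^2 .\end{aligned} \tag{21}$$

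### D.2 The two possible margins

*Proof of part 1.* By (21), $P_YV$ is bounded, so $\|P_Yu\|=O(r^{-1/2})$. Low loss forces $v>0$ entrywise. Hence $u\to u_0$, and

$$\phi\big(\min_{j,k}z_{jk}\big)\to\sqrt d\,\gamma_\infty>0 .$$

Thus $\min z_{jk}\to z_\infty\in(-\infty,\infty]$. If $z_\infty=\infty$, the first alternative holds.

Otherwise, by (5), the weights concentrate on samples with $z_{jk}$ near $z_\infty$. The logits are quadratic in $A$, and $z\phi(z)(1-\phi(z))$ is bounded. Therefore

$$\frac{d\|A\|^2}{dr}=\frac{2\sum\pi_{jk}v_j\,z_{jk}\phi(z_{jk})(1-\phi(z_{jk}))}{\sum\pi_{jk}v_j\,\phi(z_{jk})}\longrightarrow2z_\infty(1-\phi(z_\infty)).$$

Since $\|A\|^2=o(r)$, we get $z_\infty=0$ and $\gamma_\infty=\gamma_0$. □

### D.3 One or two factors

*Proof of part 2.* Discard the null set on which $\Delta$ has a zero or repeated eigenvalue, and suppose $z_\infty=0$. By Theorem 4.2, it suffices to show that $A$ converges to a trap.

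Let $\Phi$ be $\|A'\|^2/\rho^2$ plus all the squares on the right of (21). By (8) and (21), $\int^\infty\Phi\,d\tau<\infty$, and the clock is infinite because $L\le2$. Put $\delta_\tau=(\tau^{-1}+\int_{\tau-1}^\infty\Phi)^{1/2}$, which tends to zero. For each large $\tau$, choose a *good time* $\hat\tau\in[\tau-\delta_\tau,\tau]$ with $\Phi(\hat\tau)\le\delta_\tau$.

*Step 1: at good times, all limit points are centered traps.* Take a sequence of good times along which $\pi\to\pi^*$. Then $\pi^*_{jk}$ is independent of $j$, and takes one value for all $k\ge1$. Samples of positive limiting weight have $z_{jk}\to0$. So either all entries of $M$ tend to zero, or all its row sums do. Since $\min z_{jk}\to0$, we have $M\to0$ in both cases.

The identity

$$\|Q^\top Q+K^\top K\|^2=\|\Delta\|^2+4d\|M\|^2$$

shows that $A$ is bounded along the sequence. Pass to a limit $A_*$. As $K_*Q_*^\top=0$, the matrices $Q_*^\top Q_*$ and $K_*^\top K_*$ are the positive and negative parts of $\Delta$. Hence $A_*\in Z$. By symmetry of $\pi^*$, the matrix $G$ in (10) tends to a positive multiple of $\mathbf 1\mathbf 1^\top$. Since $A'/\rho\to0$, we get $K_*^\top\mathbf 1=Q_*^\top\mathbf 1=0$. Lemma 5.1 shows that $A_*$ is a trap.

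*Step 2: at good times, $D=O(1)$ and $\xi\to0$.* Continue with the same sequence. The form $\sum\pi^*_{jk}F_{jk}$ vanishes on $Y\times T_{A_*}$. By (11), the left side of (12) is therefore $o(D)$, so $D$ is bounded. Pass to a limit $(\xi_*,X_*)$ of $(\xi,\rho M)$. By (14), $\pi^*_{jk}\propto e^{-F_{jk}(\xi_*,X_*)}$, so $F_{jk}(\xi_*,X_*)$ is independent of $j$. Equation (4) and $\xi_*\perp\mathbf 1$ give $\xi_*=0$. Every sequence of good times tending to infinity has such a subsequence, which proves the claim.

*Step 3: at good times, $A$ has finitely many limit points.* We first show that $P_YV$ converges along good times. For $L=1$, it equals $\xi$. For $L=2$,

$$P_YV=\xi a^\top/\|a\|^2+P_YV(I-\hat a\hat a^\top).$$

The first term tends to zero at good times. Since $V'=ba^\top$ and $P_YV$ is bounded, the second has derivative $O(\|\hat a'\|)$. By (7), $\|\hat a'\|=O(1/\|a\|)$. This is integrable because $r'\ge cr$.

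The quantities differentiated in (21) converge. Hence all distances $\|K_j-K_l\|$ and $\|Q_k-Q_l\|$ converge along good times. For rows summing to zero, these distances determine the Gram matrix. All limit points therefore share the same $KK^\top$, $QQ^\top$, $K^\top K$ and $Q^\top Q$. Their nonzero singular values are simple, so only finitely many sign choices remain.

*Step 4: convergence at all times.* At good times, Step 2, (14) and (7) give $\alpha\ge\gamma_0r^{L/2}-C$. Also $r(\tau)\le Cr(\hat\tau)$, since $r'\le Cr$. By (8) and Cauchy–Schwarz,

$$\|A(\tau)-A(\hat\tau)\|^2\le\delta_\tau\,r(\tau)^{L/2}\big(\gamma_0-\Psi(\hat\tau)\big)\le C\delta_\tau\to0 .$$

Thus $A$ is bounded, and its limit set is a finite set of traps. This set is connected, so $A$ converges to a trap. □

### D.4 Three or more factors

*Proof of part 3.* Start at a centered trap, with a balanced rank-one head whose product is a positive multiple of $\mathbf 1$. All margins are equal, so $b$ is parallel to $u_0$ and $G$ is a multiple of $\mathbf 1\mathbf 1^\top$. By (10), $A$ stays fixed while the head grows along its ray without bound. The trajectory therefore enters the open set (2) in finite time, and so do all nearby trajectories. Theorem 4.1 applies to each of them. Both the centered trap and the initial head may be chosen arbitrarily small, which completes the proof. □
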